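# ON THE NUMBER OF OBSERVERS NEEDED TO IDENTIFY A HIDDEN MARKOV MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooling observations can make a hidden Markov model identifiable, but the standard guarantees require an invertible transition matrix. We remove this requirement for stationary, finite-alphabet models with conditionally independent observers.

Suppose the transition matrix has $N$ states and rank $N-c$. If each pair of states is distinguished by at least $2c+1$ observers, the model is identifiable among models with at most $N$ states, and $2c$ observers do not suffice in general. Under this condition we determine the worst-case length of the observation window to within one step. For every fixed chain with $c\ge1$, almost every choice of observers succeeds once their number is at least three more than a parameter count that is logarithmic in $c$. Some chains need at least that count. Neither number of observers depends on $N$.

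***Index Terms***— Hidden Markov models, multiple observers, identifiability, singular transition matrices, tensor decomposition

## 1. INTRODUCTION

Network operators who watch the same attack each see a different trace of it. If the attack is described by a hidden Markov model (HMM), their combined records may determine parameters that no single record does. Collaboration has a cost, so we would like to know how many observers are required.

Nguyen and Roughan [1], building on Petrie [2], proved that a multi-observer HMM is identifiable under four conditions: one observer's HMM is regular, the transition matrix $A$ is invertible, all observation probabilities are positive, and some joint symbol has a different probability in every state. Alexandrovich, Holzmann and Leister [3], extending the method of Allman, Matias and Rhodes [4], showed that an ergodic, invertible $A$ and distinct observation distributions are enough. They also showed that invertibility cannot simply be dropped. Yet $A$ is singular as soon as two variants of an attack phase have the same outgoing transitions.

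Less is known about singular $A$. Huang et al. [5] treat certain generic rank-deficient models, and Zubia and Jansen [6] study the complexity of deciding identifiability. Tune, Nguyen and Roughan [7] state a necessary and sufficient condition for multiple observers, but we show in Section 3 that it does not ensure identifiability from the law of the observations.

One can also ignore time and treat a single step as a mixture of $N$ product distributions. This takes $2N-1$ separating observers in the worst case [8–10]. For generic parameters it takes a number logarithmic in $N$ [4, 11, 12].

In this paper we show that the number of observers is governed by the corank $c$ of $A$, rather than by $N$. All results concern stationary models with conditionally independent observers. Theorem 1 is a general sufficient condition, with two consequences.

- It suffices that each pair of states be distinguished by $2c+1$ observers, and this is sharp (Theorem 2). The identifiability theorem of [1], the stationary finite-alphabet case of [3], and the threshold $2N-1$ for mixtures correspond to the endpoints $c=0$ and $c=N-1$. The window we use is optimal in the worst case to within one step (Theorem 4).
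- For a fixed chain with $c\ge1$ and a fixed alphabet of size $M$, a total of $\log_M c+\log_M\log(c+1)+O(1)$ generic observers suffice. We determine the worst case over chains to within three observers (Theorem 3).

We use the decomposition into past, present and future from [4], and the idea that ranks grow with the window from [3, 13]. The splitting theorem of Lovitz and Petrov [10] lets us carry both through a singular $A$.

## 2. HIDDEN MARKOV MODELS

Let $(q_t)$ be a stationary Markov chain on $\{1,\dots,N\}$ with transition matrix $A$ and stationary distribution $\pi$. States that are never visited are deleted, so all $\pi_i>0$. Write $r=\operatorname{rank}A$ and $c=N-r$, and let $e$ be the all-ones column vector.

At each time, $m$ observers each record one of $M\ge2$ symbols. The symbols are independent given the chain. In state $i$, observer $j$ draws from the row $b_i^{(j)}$ of a stochastic matrix $B^{(j)}$. The joint observation $O_t$ in state $i$ therefore has the *product distribution*
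$$\mu_i=b_i^{(1)}\otimes\cdots\otimes b_i^{(m)}.$$

A model $\lambda=\{\pi,A,\{B^{(j)}\}\}$ is *$T$-identifiable* if every model of this form with at most $N$ states and the same law of $(O_1,\dots,O_T)$ equals $\lambda$ up to relabelling of states. No rank or separation condition is placed on the competing model. We say *identifiable* when the law of the whole process is used.

A finite family of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in $0$. Every family has a partition into connected *components*, and its span is the direct sum of their spans. A connected family with at least two members is linearly dependent.

We use two published results.

**Lemma 1.** [10, Theorem 4] *Let $x_{i1}\otimes\cdots\otimes x_{ip}$, $i\in I$, be a connected family of product tensors, with $p\ge2$ and $|I|\ge2$. Its span has dimension at least*
$$1+\sum_{a=1}^p\bigl(\dim\operatorname{span}\{x_{ia}:i\in I\}-1\bigr).$$

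Let $n(\ell)=\ell(M-1)+1$. This is the number of parameters in a weighted product distribution for $\ell$ observers.

**Lemma 2.** [14, Theorem 5.2] *If $\ell\ge3$ and $s\le M\lfloor M^{\ell-1}/n(\ell)\rfloor$, then the closure of the set of sums of $s$ product tensors in $(\mathbb C^M)^{\otimes\ell}$ has dimension $s\,n(\ell)$.*

## 3. AN UNIDENTIFIABLE ATTACK MODEL

We first show what can go wrong, using the state-splitting construction of [3, Example 1]. Fix $1\le c\le N-1$ and take a chain with $r=N-c$ phases whose transition matrix is positive and invertible. Give one phase $c+1$ variants, chosen independently at each visit with probabilities $\omega_l>0$. The resulting $N$-state matrix $A$ is positive and has rank $r$. The law of the observations depends on the variants only through the mixture
$$\sum_l\omega_l\mu_l.\tag{1}$$

**Example 1.** Take $m=2c$ binary observers. Put $b(\theta)=(\theta,1-\theta)$ and $\theta_l=(l+1)/(2c+3)$. A finite difference of order $2c+1$ annihilates polynomials of degree at most $2c$, so
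$$\sum_{l=0}^{2c+1}(-1)^l\binom{2c+1}{l}b(\theta_l)^{\otimes2c}=0.$$
After division by $4^c$, the even terms and the odd terms give two different sets of $c+1$ variants with the same mixture (1). This is the classical ambiguity of binomial mixtures [8]. Give the other states further distinct values of $\theta$. Then all $2c$ observers distinguish every pair of states, but the model is not identifiable.

The observers become heterogeneous if we exchange the two symbols of one of them. The rows of $A$ take $r$ linearly independent values, and the distributions of the variants are independent by Vandermonde's determinant. Hence the vectors $\mu_i\otimes(\text{row }i\text{ of }A)$ are independent. This is the condition of [7, Theorem 11], which is therefore not sufficient.

**Example 2.** Suppose $M^m<(c+1)n(m)$. The mixture (1) is a polynomial function of $(c+1)n(m)-1$ parameters, with values in an affine space of the smaller dimension $M^m-1$. Outside a null set its Jacobian has locally constant rank, so its fibres have positive dimension. By Fubini's theorem there is a choice of $\omega$, and hence of $A$, for which almost every choice of observation matrices is unidentifiable.

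## 4. MULTI-OBSERVER HMMS OF ARBITRARY RANK

For a nonempty set $S$ of states, let $\rho(S)$ be the rank of the rows of $A$ indexed by $S$, and let $\kappa(S)$ be the rank of the corresponding columns. Both are at least $|S|-c$. We measure what the observers contribute by
$$\delta(S)=\max_{J_1,\dots,J_p}\ \sum_{a=1}^p\Bigl(\dim\operatorname{span}\Bigl\{\bigotimes_{j\in J_a}b_i^{(j)}:i\in S\Bigr\}-1\Bigr),$$
where the maximum is over all partitions of the observers into groups.

Let $f_i^s$ be the law of $(O_1,\dots,O_s)$ given $q_0=i$, with $f_i^0=1$. Let $F_s$ be the matrix with rows $f_i^s$, and let $E_s$ be the matrix with rows $\mu_i\otimes f_i^{s-1}$. Then
$$F_s=AE_s.\tag{2}$$
Multiplication by $A$ loses at most $c$ dimensions. The next lemma shows that the observers can restore more than that at each step.

**Lemma 3.** *Let $g\ge1$, and suppose that $\delta(S)\ge c+g$ whenever the $\mu_i$, $i\in S$, are linearly dependent. Then $E_t$ has rank $N$ for $t=\max\{1,\lceil(r-1)/g\rceil\}$.*

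*Proof.* Suppose $\operatorname{rank}E_t<N$. For $1\le s\le t$, the matrix $E_s$ is obtained by summing columns of $E_t$, so its rows are dependent too. Divide these rows into connected components. At least one component has more than one member.

Let $S$ be any such component, and write $[S]$ for restriction to its rows. Summing out the last $s-1$ observations in a linear dependence shows that the $\mu_i$, $i\in S$, are dependent. Apply Lemma 1, taking as factors $f_i^{s-1}$ and the groups that attain $\delta(S)$. This gives
$$\operatorname{rank}E_s[S]\ge\operatorname{rank}F_{s-1}[S]+c+g.$$
On a component with one member, both ranks are $1$. The ranks of $E_s$ add over components, and those of $F_{s-1}$ are subadditive. Hence
$$\operatorname{rank}E_s\ge\operatorname{rank}F_{s-1}+c+g.$$
By (2), $\operatorname{rank}F_s\ge\operatorname{rank}F_{s-1}+g$. Since $\operatorname{rank}F_0=1$, we obtain $\operatorname{rank}E_t\ge1+tg+c\ge N$, a contradiction. □

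Call $S$ *resolved* if the $\mu_i$, $i\in S$, are linearly independent and $\sum_{i\in S}\pi_i\mu_i$ has, up to order, no other expression as a positive combination of at most $|S|$ product distributions.

**Theorem 1.** *Let $g\ge1$ and $t=\max\{1,\lceil(r-1)/g\rceil\}$. The multi-observer HMM is $(2t+1)$-identifiable if*

1. *$\delta(S)\ge c+g$ whenever the $\mu_i$, $i\in S$, are linearly dependent; and*
2. *every set $S$ of at least two states is resolved or satisfies*
$$\rho(S)+\kappa(S)+\delta(S)\ge2|S|+1.\tag{3}$$

*Inequality (3) holds whenever $\delta(S)\ge2c+1$.*

*Proof.* The last assertion follows from $\rho(S),\kappa(S)\ge|S|-c$.

Write $f_i=f_i^t$. By Lemma 3 and (2), the vectors $f_i$, $i\in S$, have rank $\rho(S)$. Let $p_i$ be the law of $(O_t,\dots,O_1)$ given $q_{t+1}=i$. The reversed chain has transition matrix $\operatorname{diag}(\pi)^{-1}A^{\mathsf T}\operatorname{diag}(\pi)$, which also has corank $c$. The same argument shows that the $p_i$, $i\in S$, have rank $\kappa(S)$.

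Suppose a model with $\tilde N\le N$ states, marked by tildes, gives the same law to $2t+1$ observations. Conditioning on the middle state yields
$$\sum_{i=1}^N\pi_i\,p_i\otimes\mu_i\otimes f_i-\sum_{k=1}^{\tilde N}\tilde\pi_k\,\tilde p_k\otimes\tilde\mu_k\otimes\tilde f_k=0.\tag{4}$$
Divide these $N+\tilde N$ signed terms into connected components. Their spans form a direct sum, so each component sums to zero.

Consider a component with true states $S$ and competing states $\tilde S$. Summing out the past and the future gives
$$\sum_{i\in S}\pi_i\mu_i=\sum_{k\in\tilde S}\tilde\pi_k\tilde\mu_k.\tag{5}$$
In particular, both sets are nonempty. We claim that if $|\tilde S|\le|S|$, then the sizes are equal and the states can be matched so that
$$\tilde\pi_i=\pi_i,\qquad\tilde\mu_i=\mu_i,\qquad\tilde f_i=f_i\qquad(i\in S).\tag{6}$$

For $|S|=1$ this follows by taking marginals. Let $|S|\ge2$. The component sums to zero, so its span has dimension at most $2|S|-1$. By Lemma 1, the dimension is at least $\rho(S)+\kappa(S)+\delta(S)-1$. Thus (3) fails, and $S$ is resolved. Equation (5) now gives $|\tilde S|=|S|$ and the first two equalities in (6). Summing out only the past gives
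$$\sum_{i\in S}\pi_i\,\mu_i\otimes(f_i-\tilde f_i)=0.$$
These $\mu_i$ are independent, so $\tilde f_i=f_i$, which proves the claim.

It follows that every component has $|\tilde S|\ge|S|$. Since $\tilde N\le N$, equality holds throughout, and (6) holds for all states. The marginals of $\mu_i$ determine every $b_i^{(j)}$. Also $f_i^{t-1}$ is a marginal of $f_i$, so $\tilde E_t=E_t$ and $\tilde F_t=F_t$. By (2), $\tilde AE_t=AE_t$. Since $E_t$ has rank $N$, we conclude that $\tilde A=A$. □

Say that observer $j$ *distinguishes* states $i$ and $i'$ if $b_i^{(j)}\ne b_{i'}^{(j)}$.

**Theorem 2.** *Suppose each pair of states is distinguished by at least $d\ge2c+1$ observers, which may depend on the pair. Then the multi-observer HMM is $(2t+1)$-identifiable, where*
$$t=\max\Bigl\{1,\Bigl\lceil\frac{N-c-1}{d-c}\Bigr\rceil\Bigr\}.\tag{7}$$
*For every $N\ge2$ and $0\le c\le N-1$, there is an unidentifiable model of corank $c$ in which each pair is distinguished by $2c$ observers.*

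*Proof.* Put each observer in its own group. This shows that $\delta(S)\ge d$ whenever $|S|\ge2$, so Theorem 1 applies with $g=d-c$. For the second assertion, use Example 1 if $c\ge1$. If $c=0$, give all states the same observation distribution. □

The hypotheses of [1, Theorem 1] imply $c=0$ and $d\ge1$, and regularity forces $\pi>0$. That theorem is therefore a special case of Theorem 2.

We turn to generic observers. Theorem 1 will leave only sets of at most $2c+1$ states to be resolved. Passing from dimension to uniqueness is a known technique when the mixture weights are generic [12]. Here the chain fixes the weights, so we use one further observer to supply generic ones. Viewing an extra factor as a linear family of tensors is an idea found in [15].

For $c\ge1$, define
$$m_0=\min\{m\ge1:\ M^m\ge(c+1)\,n(m)\}.$$
Let $K=\mathbb Q(\pi_1,\dots,\pi_N)$. Call the observers *generic* if the entries in the first $M-1$ columns of all the $B^{(j)}$ are algebraically independent over $K$. Since $K$ is countable, almost every choice is generic.

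Generic observers have the following property.

> **(G)** For any group of $p$ observers, the joint distributions of any $M^p$ or fewer states are linearly independent.

Indeed, a suitable minor is a nonzero integer polynomial, as one sees by evaluating it at distinct point masses.

**Lemma 4.** *If $c\ge1$, $m\ge m_0+3$ and the observers are generic, then every set of at most $2c+1$ states is resolved.*

*Proof.* Number the states in the set $1,\dots,s$, and put $\ell=m_0+2$ and $n=n(\ell)$. Since $c\ge1$, we have $m_0\ge2$, and so $n\le2n(m_0)$. Therefore
$$M^{\ell-1}\ge2(c+1)n(m_0)\ge(c+1)n.\tag{8}$$
Thus Lemma 2 applies to $s$, and $s\le M^{\ell-1}$. By (G), the $\mu_i$ are independent.

Consider the polynomial map $\Phi(\alpha,x)=\sum_{i=1}^s\alpha_ix_i$, where each $x_i$ is a product of $\ell$ vectors whose entries sum to $1$. It has $sn$ free coordinates, and by Lemma 2 its image has dimension $sn$. So at any point whose coordinates are algebraically independent over $K$, its Jacobian has rank $sn$ and its entries have transcendence degree $sn$ over $K$. Replacing the $\alpha_i$ by other nonzero numbers only rescales columns of the Jacobian.

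Suppose that
$$\sum_{i=1}^s\pi_i\mu_i=\sum_{k=1}^{s'}\beta_k\nu_k,\qquad s'\le s,\tag{9}$$
where $\beta_k>0$ and the $\nu_k$ are product distributions. Let $u_i$ and $v_k$ be the marginals of $\mu_i$ and $\nu_k$ on the first $\ell$ observers. Let $z_i$ and $w_k$ be their probabilities that observer $\ell+1$ sees the first symbol. Then
$$\sum_i\pi_iu_i=\sum_k\beta_kv_k,\qquad\sum_i\pi_iz_iu_i=\sum_k\beta_kw_kv_k.\tag{10}$$

The coordinates $(\pi_iz_i,u_i)_i$ are algebraically independent over $K$, so the second tensor in (10) has transcendence degree $sn$. Its entries are polynomials in the $s'n$ coordinates $(\beta_kw_k,v_k)_k$. Hence $s'=s$, and these coordinates are algebraically independent too.

The Jacobian of $\Phi$ therefore has rank $sn$ at $(\beta,v)$. This makes $(\beta,v)$ an isolated complex solution of the first equation in (10), whose coefficients lie in $K(u)$. So the coordinates of $v$ are algebraic over $K(u)$, and $z_1,\dots,z_s$ remain algebraically independent over $K(u,v)$.

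The span of the $v_k$ is cut out by linear forms with coefficients in $K(u,v)$. For any such form $L$, the second equation in (10) gives $\sum_i\pi_iL(u_i)z_i=0$, and so $L(u_i)=0$ for all $i$. The $s$ independent vectors $u_i$ thus lie in the span of the $v_k$, and the two spans are equal.

Write $v_k=\sum_i\gamma_iu_i$ and $u_i=u_i'\otimes b_i^{(\ell)}$. By (G), the $u_i'$ are independent. Viewed as a matrix with columns indexed by observer $\ell$, the tensor $v_k$ therefore has rank $\dim\operatorname{span}\{b_i^{(\ell)}:\gamma_i\ne0\}$. This rank is $1$, and no two $b_i^{(\ell)}$ are proportional. So exactly one $\gamma_i$ is nonzero, and it equals $1$ by normalisation.

After reordering, $v_i=u_i$ for all $i$. Comparing the coefficients of the independent vectors $u_i$ in (9) gives $\beta_i\nu_i=\pi_i\mu_i$. □

**Theorem 3.** *Let $1\le c\le N-1$ and $M\ge2$.*

1. *If $m\ge m_0+3$, then for every stationary $N$-state chain of corank $c$, the multi-observer HMM is identifiable for almost every choice of $B^{(1)},\dots,B^{(m)}$. The exceptional set may depend on the chain.*
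2. *If $m<m_0$, there is a positive $N\times N$ transition matrix of corank $c$ for which almost every choice is unidentifiable.*

*Proof.* For part 1, take generic observers. By (8) and (G), any $2c+2$ or fewer of the $\mu_i$ are independent. Placing all observers in one group shows that $\delta(S)\ge2c+1$ whenever $|S|\ge2c+2$. Smaller sets are resolved by Lemma 4. Theorem 1 therefore applies with $g=c+1$. Part 2 is Example 2. □

For fixed $M$, we have $m_0=\log_Mc+\log_M\log(c+1)+O(1)$.

## 5. EVALUATION

For $N=100$ and $c=1$, the worst-case mixture bound asks for $199$ separating observers, while Theorem 2 asks for three. For $c=100$ and binary symbols, $m_0=11$. Fourteen generic observers then suffice however many states there are, and ten may fail.

It remains to assess the window in Theorem 2. The next result shows that the shortest window that works for all models satisfying its hypothesis is $2t$ or $2t+1$.

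**Theorem 4.** *Let $N\ge2$, $0\le c\le N-1$ and $d\ge2c+1$, and define $t$ by (7). There is a model with a positive transition matrix of corank $c$, and with $d$ binary observers that each distinguish every pair of states, which is not $(2t-1)$-identifiable.*

*Proof.* Choose $0<\theta_1<\dots<\theta_N<1$, and give every observer the rows $(\theta_i,1-\theta_i)$. If $t=1$, take any positive $A$ of corank $c$. A single observation cannot tell it from $(A+I)/2$.

Now let $t\ge2$ and $g=d-c$, so that $(t-1)g<r-1$. We construct a reversible chain for which the growth in Lemma 3 is as slow as possible.

*The stationary distribution.* Since $r+g\ge N-1$, we can choose distinct reals $\xi_1,\dots,\xi_{r-1},\zeta_0,\dots,\zeta_g$ with exactly one in each interval $(\theta_i,\theta_{i+1})$ and the rest outside $[0,1]$. Put
$$W=\prod_i(x-\theta_i),\qquad\Lambda=\prod_l(x-\zeta_l),\qquad Q_s=\prod_{l\le\min(sg,\,r-1)}(x-\xi_l)$$
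for $0\le s\le t$. Both $Q_t/\Lambda$ and $W'$ alternate in sign along the $\theta_i$. So for a suitable constant $\gamma$,
$$\pi_i=\frac{\gamma\,Q_t(\theta_i)}{\Lambda(\theta_i)W'(\theta_i)}$$
is a positive probability vector. Give $\mathbb R^N$ the inner product $\langle y,y'\rangle=\sum_i\pi_iy_iy'_i$.

*Two sequences of subspaces.* Identify a rational function with its vector of values at the $\theta_i$. Let $\mathcal P_a$ denote the polynomials of degree at most $a$, with $\mathcal P_{-1}=0$. Define
$$\mathcal F_s=Q_s^{-1}\mathcal P_{\deg Q_s}\quad(0\le s\le t),\qquad\mathcal E_s=Q_{s-1}^{-1}\mathcal P_{sg+c}\quad(1\le s<t),$$
and $\mathcal E_0=\mathcal F_0=\operatorname{span}(e)$. Both sequences are increasing, and $\dim\mathcal F_t=r$. For $1\le s<t$,
$$\dim\mathcal F_s=sg+1,\qquad\dim\mathcal E_s=sg+c+1<N,\qquad\mathcal P_d\,\mathcal F_{s-1}\subseteq\mathcal E_s.\tag{11}$$

The $c$-dimensional subspace $\Lambda\mathcal P_{c-1}$ of $\mathcal E_1$ is orthogonal to $\mathcal F_t$. This follows from the identity $\sum_iP(\theta_i)/W'(\theta_i)=0$ for $P\in\mathcal P_{N-2}$.

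We claim also that
$$\mathcal F_s\cap\mathcal E_s^\perp=0\qquad(0\le s<t).\tag{12}$$
This is clear for $s=0$. For $s\ge1$, let $P\in\mathcal P_{sg}$ and $R\in\mathcal P_{sg+c}$. Then $\langle P/Q_s,R/Q_{s-1}\rangle$ is $\gamma$ times the sum of the residues at the $\theta_i$ of
$$\frac{(Q_t/Q_s)\,P\,R}{\Lambda\,Q_{s-1}\,W}.$$
The numerator has degree at most $N+sg-1$ and the denominator has degree $N+sg+1$, so the sum of all residues is zero. The other possible poles are the $sg+1$ simple roots of $\Lambda Q_{s-1}$, where $Q_t/Q_s$ is nonzero.

Suppose $P/Q_s\perp\mathcal E_s$. Choosing $R$ to vanish at exactly $sg$ of these roots shows that $P$ vanishes at the remaining one. So $P$ has $sg+1$ roots and is zero. This proves (12).

*The transition matrix.* For $1\le s\le t$, let $\mathcal G_s=\mathcal F_s\cap\mathcal E_{s-1}^\perp$. By (11) and the orthogonality of $\Lambda\mathcal P_{c-1}$ to $\mathcal F_t$, the codimension of $\mathcal G_s$ in $\mathcal F_s$ is at most $\dim\mathcal F_{s-1}$. Together with (12), this gives $\mathcal F_s=\mathcal F_{s-1}\oplus\mathcal G_s$.

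Let $\Pi_s$ be the orthogonal projection onto $\mathcal G_s$, and set
$$A=e\pi+\varepsilon\sum_{s=1}^t\Pi_s.$$
For small $\varepsilon>0$ this matrix is positive and stochastic. It is self-adjoint, so the chain is reversible with stationary distribution $\pi$. As a positive combination of orthogonal projections, it has range $\mathcal F_0+\sum_s\mathcal G_s=\mathcal F_t$, and hence corank $c$. Since $\Pi_{s'}\mathcal E_s=0$ for $s'>s$, we have $A\mathcal E_s\subseteq\mathcal F_s$ for $s<t$.

*The competing model.* Choose a nonzero $y\in\mathcal E_{t-1}^\perp$, and put $\tilde A=A+\eta\,y\langle y,\cdot\rangle$ for small $\eta>0$. This matrix is also positive, stochastic and reversible with respect to $\pi$. It agrees with $A$ on $\mathcal E_{t-1}$.

For a word $w$ of length $s$, let $h(w)$ be the column of $F_s$ indexed by $w$. For a joint symbol $o$, let $D(o)=\operatorname{diag}(\mu_i(o))$, which is multiplication by an element of $\mathcal P_d$. We have $h(ow)=AD(o)h(w)$. By (11) and induction, for every $s<t$ the vector $h(w)$ lies in $\mathcal F_s$ and is the same under $A$ and $\tilde A$.

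Write a word of length $2t-1$ as $w'ow$, with $|w'|=|w|=t-1$. By reversibility its probability is $\langle h(\overleftarrow{w'}),D(o)h(w)\rangle$, where the arrow denotes reversal. The two models therefore agree on all such words. They are not relabellings of each other, because the $\theta_i$ are distinct and $\tilde A\ne A$. □

## 6. CONCLUSION AND FUTURE WORK

Conditionally independent observers can replace the assumption that a stationary HMM has an invertible transition matrix. In the worst case, each unit of lost rank costs exactly two more distinguishing observers per pair of states. For a fixed chain and generic observers, the total cost is logarithmic in the lost rank.

We have not closed the gap of one step in the window length, or the gap of three observers in Theorem 3. Our lower bounds concern the worst case for a given corank, and Theorem 1 is only a sufficient condition for an individual model. Finding the number of observers required by each individual transition matrix is left open.
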